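# Limits of monotone total variation bounds on the misclassification probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinelis bounded the least misclassification probability $p_*$ for $k$ classes using the total variation norms of pairwise differences of the class sub-distributions. We allow the norms of all linear combinations and ask only that the bounds be monotone, that is, nonincreasing in these norms. The entropy and nearest neighbor bounds are also of this kind. We show that the best worst-case factor within which monotone bounds determine $1-p_*$ is $\sqrt{k/(\ln k+\ln\ln k+O(1))}$. For $p_*$ itself, the best factor is $7/6$ for $k=3,4$, at most $5/4$ for all $k$, and at least $6/5$ for large $k$. We also find the order of the first factor for bounds monotone in the values of all $r$-action decision problems, when $r\le k^{1-\varepsilon}$.

## 1. Introduction, summary and discussion

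Consider a random label $Y$ in $[k]:=\{1,\dots,k\}$, where $k\ge2$, and an observation $X$ in an arbitrary measurable space. Put
$$\mu_y(B):=\mathsf P(Y=y,\,X\in B),\qquad \mu:=\sum_y\mu_y,\qquad \rho_y:=\frac{d\mu_y}{d\mu}.$$
We call $M=(\mu_1,\dots,\mu_k)$ a *model*. For a function $\varphi$ of the probability vector $\rho=(\rho_1,\dots,\rho_k)$, write $\varphi(M):=\int\varphi(\rho)\,d\mu$. Let
$$\alpha(\rho):=\max_y\rho_y,\qquad p_*:=1-\alpha,\qquad a:=\frac{k\alpha-1}{k-1}.$$
Then $p_*(M)$ is the least probability of error in guessing $Y$ from $X$. The number $\alpha(M)$ is the corresponding accuracy, and $a(M)$ is the accuracy rescaled to $[0,1]$.

Let $\|\cdot\|$ be the total variation norm and $\Delta:=\sum_{y<z}\|\mu_y-\mu_z\|$. Pinelis [9] proved that
$$1-\frac{1+\Delta}k\le p_*\le 1-\frac1{k-\Delta}.\tag{1}$$
He also showed that the upper bound can be replaced by its linear interpolation between the integers, and that both bounds are then exact in terms of $\Delta$. Any further improvement must therefore use more information. We ask how much can be gained from the norms of *all* linear combinations of the $\mu_y$.

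For two models with $k$ classes, write $M\succeq M'$ if
$$\Big\|\sum_y w_y\mu_y\Big\|\ge\Big\|\sum_y w_y\mu'_y\Big\|\quad\text{for all }w\in\mathbb R^k.$$
Taking unit vectors for $w$ shows that the two priors then coincide. So $M\succeq M'$ holds exactly when $\varphi(M)\ge\varphi(M')$ for every maximum $\varphi$ of two linear functions. This is Blackwell's comparison by two-action decision problems [3].

Call a bound $B$ on $p_*$ *monotone* if $M\succeq M'$ implies $B(M)\le B(M')$.

**Remark 1.** The bounds of [9] are monotone. So are those of Feder and Merhav [7], based on the conditional entropy, and those of Cover and Hart [4], based on $\int\sum_y\rho_y^2\,d\mu$. Indeed, a continuous convex function of $\rho_y$ is a uniform limit of affine functions plus nonnegative combinations of the functions $|\rho_y-t|$.

Monotonicity also has a practical meaning. The score of a particular two-action rule gives only a lower estimate of the corresponding norm, and an upper bound on $p_*$ that is nonincreasing in the norms stays valid when such estimates are inserted. Some restriction is needed in any case: by the Cramér–Wold theorem, the exact values of all the norms determine the law of $\rho$.

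Define
$$\kappa_k:=\sup_{M\succeq M',\ p_*(M')>0}\frac{p_*(M)}{p_*(M')},\qquad R_k:=\sup_{M\succeq M'}\frac{\alpha(M')}{\alpha(M)}.$$
Suppose that $0\le L\le p_*\le U\le1$, with $L$ and $U$ monotone. If $M\succeq M'$, then $U(M')\ge p_*(M)$ and $L(M)\le p_*(M')$. Hence
$$\sup\frac UL\ge\kappa_k,\qquad \sup\frac{1-L}{1-U}\ge R_k,\tag{2}$$
where the suprema are over all models with $k$ classes.

Our main result determines the second of these limits and shows that it is asymptotically attained.

**Theorem 2.** *As $k\to\infty$,*
$$R_k=\sqrt{\frac{k}{\ln k+\ln\ln k+O(1)}}.$$
*There are monotone bounds $L\le p_*\le U$ for which $\sup\frac{1-L}{1-U}$ has the same form.*

The bounds are built as follows. Let $x>0$ be small, $\ell:=\ln(1/x)$, and $\rho(J):=\sum_{y\in J}\rho_y$. Let $J_q$ be a uniformly random subset of $[k]$ of size $\lfloor kq\rfloor$. For a constant $K$, put
$$T_x(\rho):=\int_{Kx}^{1/2}\mathsf E\Big(\rho(J_q)-\frac{\lfloor kq\rfloor}k-\frac x2\Big)_+\Big(1-\sqrt{\frac{Kx}q}\Big)\frac{dq}{q^2}.$$
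Up to an additive constant, $T_x(M)$ is a nonnegative combination of the norms $\|\sum_{y\in J}\mu_y-(|J|/k+x/2)\mu\|$. It takes the place of $\Delta$.

**Proposition 3.** *There are positive absolute constants $K,C_0,x_0$ such that, if $x\le x_0$ and $kx\ge\ell^3$, then $\ell>C_0$ and every model satisfies*
$$\frac{x\,T_x}{1+1/\ell}\le a\le\frac{T_x+\ell x/2}{\ell-C_0}.\tag{3}$$

Two kinds of models, both with $Y$ uniform, show that (3) is essentially best possible.

- In the *symmetric model* $\Sigma_x$, the observation equals $Y$ with probability $x$ and is otherwise an independent uniform label. Thus $a(\Sigma_x)=x$.
- In a *list model*, a length $N\in[k]$ is drawn independently of $Y$, and $X$ is a uniformly random $N$-element set containing $Y$. The posterior is uniform on $X$, so that $\alpha=\mathsf E(1/N)$.

**Proposition 4.** *There are positive absolute constants $C,x_0$ such that, if $x\le x_0$ and $kx\ge\ell^3$, then some list model $\Lambda$ satisfies*
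$$\Lambda\succeq\Sigma_x\qquad\text{and}\qquad a(\Lambda)\le\tfrac12x^2\ell+Cx^2.$$

Thus $\Lambda$ is at least as good as $\Sigma_x$ in every two-action problem, although it classifies far worse. The two propositions together give
$$\inf\{a(M):M\succeq M',\ a(M')\ge x\}=\tfrac12x^2\ln\tfrac1x+O(x^2),$$
uniformly over small $x$ and $k\ge\ell^3/x$.

Informally, the logarithm counts scales. Testing a group of $qk$ classes against the rest calls for lists of length about $q/x^2$, occurring with probability about $q$. Each dyadic value of $q$ between $x$ and $1$ then adds about $x^2$ to the accuracy.

For $p_*$ itself, the loss need not grow with $k$. Put
$$A:=1-2^{-k}\sum_{w\in\{-1,1\}^k}\Big\|\sum_yw_y\mu_y\Big\|,\qquad B_m:=\frac12+\frac{k-2}{2m}-\frac12\sum_y\Big\|\mu_y-\frac\mu m\Big\|,$$
and let $V:=\frac23A+\frac14B_3+\frac13B_4$ and $V_0:=\frac23A+\frac12B_3$. Both $V$ and $V_0$ are monotone.

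**Theorem 5.** *For every $k$ one has $\frac45V\le p_*\le V$, and for $k\le4$ one has $\frac67V_0\le p_*\le V_0$. Moreover, $\kappa_3=\kappa_4=\frac76$, and $\frac65\le\kappa_k\le\frac54$ for all sufficiently large $k$.*

The exact limit of $\kappa_k$ is not determined here.

One may also allow more than two actions. Following [3], write $M\succeq_rM'$ if $\varphi(M)\ge\varphi(M')$ for every maximum $\varphi$ of $r$ linear functions. Define $R_{k,r}$ like $R_k$, with $\succeq_r$ in place of $\succeq$.

**Theorem 6.** *Fix $\varepsilon\in(0,1)$. For $2\le r\le k^{1-\varepsilon}$,*
$$R_{k,r}\asymp\sqrt{\frac{k\ln r}{r\ln k}},$$
*with constants depending only on $\varepsilon$. There are bounds $L\le p_*\le U$, monotone with respect to $\succeq_r$, for which $\sup\frac{1-L}{1-U}$ has this order.*

The following table compares our bounds with the earlier monotone ones.

| Bounds | $\sup U/L$ | $\sup(1-L)/(1-U)$ |
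|---|---|---|
| Pinelis [9] | $k/2$ | $\sim k/4$ |
| Feder–Merhav [7] | $\infty$ | at least of order $k/\ln k$ |
| Cover–Hart [4] | $2$ | $(1+\sqrt k)/2$ |
| Theorems 2 and 5 combined | $\le5/4$ | $\sim\sqrt{k/\ln k}$ |
| Any monotone bounds, $k$ large | $\ge6/5$ | $\ge(1-o(1))\sqrt{k/\ln k}$ |

The Cover–Hart bounds can be written as $b\le a\le\sqrt b$, where $b:=(k\int\sum_y\rho_y^2\,d\mu-1)/(k-1)$. They also appear in [5]. Sekeh, Oselio and Hero [11] showed that they improve on the pairwise Henze–Penrose and the Jensen–Shannon bounds. They give the best earlier ratios known to us for monotone bounds.

It has long been known that two-action comparison is weaker than comparison in all decision problems. Blackwell [3] attributes this to Stein. Bertschinger and Rauh [1, Example 18] give a three-class example, for a loss other than misclassification. We know of no earlier nontrivial lower estimates of $R_k$ or $\kappa_k$.

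Section 2 contains the proofs.

## 2. Proofs

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Let $u_n$ be the uniform probability vector on $\{1,\dots,n\}$, and put
$$v_x:=xu_1+(1-x)u_k,\qquad s_n:=a(u_n)=\frac{k-n}{n(k-1)}.$$
Note that $s_n\le1/n\le s_n+1/k$. The first lemma is standard; the decomposition in its proof is the one used in [9].

**Lemma 7.** *Let $\varphi$ be a convex, permutation-invariant function on the simplex.*

*(i) If $f$ is affine and $\varphi(u_n)\le f(1/n)$ for all $n\in[k]$, then $\varphi(\rho)\le f(\alpha(\rho))$ for all $\rho$.*

*(ii) $\varphi(\rho)\ge\varphi(v_{a(\rho)})$ for all $\rho$.*

*Proof.* Assume that $\rho_1\ge\dots\ge\rho_k\ge\rho_{k+1}:=0$. Then $\rho=\sum_n n(\rho_n-\rho_{n+1})u_n$ is a convex combination of the $u_n$, and $\alpha$ is linear on such vectors. This gives (i). For (ii), average $\rho$ over the permutations that fix the first coordinate. ∎

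For $q\in\{\frac1k,\dots,\frac{k-1}k\}$, let $H_n$ be the size of the intersection of a fixed $qk$-element subset of $[k]$ with a uniformly random $n$-element subset. Put
$$\bar q:=1-q,\qquad\sigma^2:=q\bar q,\qquad g_n(q,t):=\mathsf E(H_n/n-q-t)_+.$$
The variance of $H_n/n$ is $\sigma^2s_n$.

**Lemma 8.** *A list model $\Lambda$ with length $N$ satisfies $\Lambda\succeq\Sigma_x$ provided that*
$$\mathsf E\,g_N(q,t)\ge q(x\bar q-t)\tag{4}$$
*for all such $q$ and all $t\in[0,x\bar q]$.*

*Proof.* For $t>x\bar q$, inequality (4) is trivial. The identity $g_n(q,t)=g_n(\bar q,-t)-t$ then extends it to all real $t$.

The priors agree, so it suffices to compare the expectations of $(w\cdot\rho)_+$ for each $w\in\mathbb R^k$. At the output $y$ of $\Sigma_x$ one has $w\cdot\rho=xw_y+(1-x)\,w\cdot u_k$. Let $J$ be the set of outputs at which this is positive. If $J$ is empty or equals $[k]$, Jensen's inequality finishes the proof.

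Otherwise, let $q:=|J|/k$, and obtain $\bar w$ by averaging $w$ over $J$ and over its complement. Then $\bar w\cdot\rho=b(\rho(J)-q-t)$ for some $b>0$ and some real $t$. The expectation of $(w\cdot\rho)_+$ in $\Sigma_x$ is
$$\frac1k\sum_{y\in J}\big(x\bar w_y+(1-x)\,\bar w\cdot u_k\big)=bq(x\bar q-t).$$
By symmetry and convexity, its expectation in $\Lambda$ is at least that of $(\bar w\cdot\rho)_+$, which is $b\,\mathsf Eg_N(q,t)$. ∎

Let $\xi$ be standard normal and $\gamma(v,t):=\mathsf E(\sqrt v\,\xi-t)_+$. For $t>0$, this function increases in $v$, and
$$\frac{\sqrt v}3-t\le\gamma(v,t)\le\min\Big(\sqrt v,\frac{v^2}{t^3}\Big),\qquad\int_0^\infty\gamma(v,t)\frac{dv}{v^2}=\frac1{2t}.\tag{5}$$
The inequalities follow from $\mathsf E\xi_+=(2\pi)^{-1/2}$, $\mathsf E\xi_+^4=3/2$ and $(z-t)_+\le27z_+^4/(256t^3)$. The identity follows from $\int_0^\infty(\sqrt v\,z-t)_+v^{-2}\,dv=z_+^2/t$.

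**Lemma 9.** *For $t>0$,*
$$|g_n(q,t)-\gamma(\sigma^2s_n,t)|\le C\Big(s_n+\frac1k\Big)\min\Big(1,\frac{\sigma^2s_n}{t^2}\Big).$$

*Proof.* The case $n=k$ is trivial. Otherwise we use two known facts. First, a hypergeometric variable is distributed as a sum of independent Bernoulli variables [13]. Second, by Bikelis's inequality [2], independent centered variables $\eta_i$ with total variance $B^2$ satisfy
$$\Big|\mathsf P\Big(\sum_i\eta_i>Bz\Big)-\mathsf P(\xi>z)\Big|\le\frac{C\sum_i\mathsf E|\eta_i|^3}{B^3(1+|z|)^3}.$$
For $H_n-nq$ we have $B^2=n^2\sigma^2s_n$ and $\sum_i\mathsf E|\eta_i|^3\le B^2$. Integrate over $z\ge nt/B$ and multiply by $B/n$. This bounds the difference in the lemma by $Cn^{-1}(1+nt/B)^{-2}$, as required. ∎

In the next two proofs, $C$ and $c$ do not depend on $K$ until $K$ has been fixed, and $x_0$ is chosen last.

*Proof of Proposition 3.* It suffices to prove (3) for each vector $\rho$. The function $T_x$ is convex and permutation-invariant, so Lemma 7 applies to it.

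For the first inequality, we need $T_x(u_n)\le(1+1/\ell)s_n/x$. Both sides vanish if $n=k$. Otherwise put
$$s:=s_n,\qquad q_0:=Kx,\qquad q_1:=x^2/s,\qquad\eta:=\min\big(1,\sqrt{q_0/q_1}\big).$$
By Lemma 9, the expectation in the definition of $T_x(u_n)$ is at most
$$\gamma(qs,x/2)+C(s+1/k)\min(1,q/q_1).$$
The Gaussian term contributes at most
$$\int_0^\infty\gamma(qs,x/2)\Big[1-\min\big(1,\sqrt{q_0/q}\big)\Big]\frac{dq}{q^2}\le\frac sx(1-c\eta).$$
Here we used (5) twice. The integral without the bracket equals $s/x$. On $[9q_1,16q_1]$ we have $\gamma(qs,x/2)\ge x/2$, while the minimum is at least $\eta/4$.

The error terms are controlled by
$$s\int_{q_0}^\infty\min\Big(1,\frac q{q_1}\Big)\frac{dq}{q^2}\le s\min\Big(\frac1{q_0},\frac2{\sqrt{q_0q_1}}\Big)\le\frac sx\cdot\frac{2\eta}K$$
and
$$\frac1k\int_{q_0}^{1/2}\frac{dq}{q_1q}\le\frac sx\cdot\frac\ell{kx}\le\frac s{x\ell^2}.$$
Hence
$$T_x(u_n)\le\frac sx\Big(1-c\eta+\frac{C\eta}K+\frac C{\ell^2}\Big).$$
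Fix $K\ge\max(1,C/c)$. For small $x_0$, the first inequality in (3) follows.

For the second, let $a:=a(\rho)$ and $\hat q:=\lfloor kq\rfloor/k$. Restricting to the event $1\in J_q$ gives
$$\mathsf E\big(v_a(J_q)-\hat q-\tfrac x2\big)_+\ge\hat q\big(a(1-\hat q)-\tfrac x2\big)\ge a\big(q-q^2-\tfrac1k\big)-\tfrac{qx}2.$$
The integral $\int_{q_0}^{1/2}(1-\sqrt{q_0/q})\,dq/q$ lies between $\ell-\ln(2K)-2$ and $\ell$. Also $\int_{q_0}^{1/2}(q^2+1/k)\,q^{-2}dq\le2$. Therefore
$$T_x(\rho)\ge T_x(v_a)\ge(\ell-C_0)a-\ell x/2,$$
with $C_0:=\ln(2K)+4$. ∎

*Proof of Proposition 4.* We may assume that $1/k\le x$. For $s\in[x^2,1]$, let $n(s)$ be the largest $n$ with $s_n\ge s$. Then $1/(n(s)+1)\le s+1/k$. Since $s_n-s_{n+1}\le4/(n+1)^2$, we get
$$s\le s_{n(s)}\le s+8s^2+8k^{-2}\le17s.\tag{6}$$

Let $K$ be a large constant. Define three measures:

- $\Pi_1$ has density $(1+1/\ell)\,x^2/(2s^2)$ on $[4x^2,x]$;
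- $\Pi_2$ has density $K^2x^4/(2s^3)$ on $[Kx^2,2x]$;
- $\Pi_3$ is the mass $Kx$ at the point $s=x$.

The law of $N$ consists of the image of $\Pi_1+\Pi_2+\Pi_3$ under $s\mapsto n(s)$, a mass $2x$ at $m:=\lfloor1/(6Kx)\rfloor$, and the remaining mass at $k$. This is possible for small $x_0$, because $\Pi_1$ and $\Pi_2$ each have mass at most $1/4$. By (6),
$$a(\Lambda)=\mathsf Es_N\le\tfrac12x^2\ell+CKx^2.$$
It remains to verify (4).

*Case 1: $\sigma^2\le Kx$.* Then $q\le2Kx$ or $\bar q\le2Kx$, and the mass at $m$ suffices.

If $q\le2Kx$, use the inequality $(H_m/m-q-t)_+\ge H_m(1/m-q-t)$, which holds because $H_m$ is a nonnegative integer. It gives $g_m(q,t)\ge q(1-m(q+t))\ge q/2$, so that $2x\,g_m(q,t)\ge xq$.

If $\bar q\le2Kx$, then $\mathsf P(H_m=m)\ge1-m\bar q\ge1/2$. So $2x\,g_m(q,t)\ge x(\bar q-t)\ge x\bar q-t$. In both cases (4) holds.

*Case 2: $\sigma^2>Kx$.* We show that
$$\mathsf Eg_N(q,t)\ge\frac{\sigma^2x^2}{4t}\qquad\text{for }t\in[x/4,x].\tag{7}$$
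This implies (4) for these $t$, since $x^2/(4t)\ge x-t$. It also implies (4) for smaller $t$, since the left side of (7) is nonincreasing in $t$ and is at least $\sigma^2x$ at $t=x/4$.

Fix $t\in[x/4,x]$ and put $h(s):=g_{n(s)}(q,t)$. By Lemma 9 and (6),
$$h(s)\ge\gamma(\sigma^2s,t)-C(s+1/k)\min(1,\sigma^2s/x^2).\tag{8}$$
The minimum in (8) is at most $\sigma\sqrt s/x$. Together with (5), this gives
$$\begin{aligned}\int_{4x^2}^xh(s)\frac{ds}{s^2}&\ge\frac{\sigma^2}{2t}-\int_0^{4x^2}\frac{\sigma^4}{t^3}\,ds-\int_x^\infty\frac{\sigma\,ds}{s^{3/2}}-C\int_0^x\frac{\sigma\,ds}{x\sqrt s}-\frac Ck\int_{4x^2}^x\frac{\sigma^2\,ds}{x^2s}\\&\ge\frac{\sigma^2}{2t}-C\Big(\frac{\sigma^4}x+\frac\sigma{\sqrt x}+\frac{\sigma^2}{x\ell^2}\Big).\end{aligned}$$
Consequently,
$$\int h\,d\Pi_1\ge\frac{\sigma^2x^2}{4t}+\frac{\sigma^2x}{4\ell}-C\Big(\sigma^4x+\sigma x^{3/2}+\frac{\sigma^2x}{\ell^2}\Big).\tag{9}$$

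Put $u:=Kx^2/\sigma^2\in[4Kx^2,x]$. For $s\in[u,2x]$ we have $\sigma\sqrt s\ge\sqrt K\,x$. So (5) and (8) give $h(s)\ge\sigma\sqrt s/4$ on this interval, if $K$ is large. Since $\Pi_2([u,2u])=3\sigma^4/16$,
$$\int h\,d\Pi_2\ge\frac3{64}\sqrt K\,\sigma^4x,\qquad\int h\,d\Pi_3\ge\frac K4\,\sigma x^{3/2}.$$
Fix $K$ so large that these cover the first two error terms in (9). For small $x_0$, the term $\sigma^2x/(4\ell)$ covers the third. This proves (7). ∎

*Proof of Theorem 2.* Let $\omega:=\ln k+\ln\ln k$ and $x:=2/\sqrt{(k-1)\omega}$. Then $\ell=\omega/2+O(1)$, and both propositions apply for large $k$. Recall that $k\alpha=1+(k-1)a$. By Proposition 4,
$$R_k\ge\frac{1+(k-1)x}{1+(k-1)x^2(\ell/2+C)}=\sqrt{\frac k\omega}\,\big(1+O(1/\omega)\big).$$
Let $L$ and $U$ be the monotone bounds on $p_*$ given by (3), with $L$ replaced by $0$ where it is negative. Since $T_x\ge0$,
$$\begin{aligned}\frac{1-L}{1-U}&\le\frac{1+(k-1)(T_x+\ell x/2)/(\ell-C_0)}{1+(k-1)xT_x/(1+1/\ell)}\\&\le\max\Big(1+\frac{(k-1)\ell x}{2(\ell-C_0)},\ \frac{1+1/\ell}{x(\ell-C_0)}\Big)=\sqrt{\frac k\omega}\,\big(1+O(1/\omega)\big).\end{aligned}$$
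Both assertions now follow from (2). ∎

*Proof of Theorem 5.* The quantities $A$ and $B_m$ are the integrals of the concave functions
$$A(\rho)=1-2^{-k}\sum_{w\in\{-1,1\}^k}|w\cdot\rho|,\qquad B_m(\rho)=1-\frac1m-\sum_y\Big(\rho_y-\frac1m\Big)_+.$$
Each of these is at most $1-\max_y\rho_y$. For $A$ this is Jensen's inequality, and for $B_m$ it is immediate. Hence $V\le\frac54p_*$ and $V_0\le\frac76p_*$.

By Lemma 7(i), the remaining inequalities need only be checked at the vectors $u_n$. There
$$B_m(u_n)=\frac{\min(n,m)-1}m,\qquad A(u_n)=1-e_n,\qquad\text{where } e_{2i}=e_{2i+1}=\binom{2i}i4^{-i}.$$
Substitution gives $V_0(u_n)=1-1/n$ for $n\le4$ and $V(u_n)=1-1/n$ for $n\le3$. The sequence $(2i+1)e_{2i}^2$ decreases and equals $3/4$ at $i=1$. So for $n\ge4$,
$$V(u_n)=\frac{13}{12}-\frac23e_n\ge\frac{13}{12}-\frac1{\sqrt{3n}}\ge1-\frac1n.$$
This proves the bounds. By (2), $\kappa_k\le5/4$ for all $k$, and $\kappa_k\le7/6$ for $k\le4$.

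For the examples, put
$$G_\theta(z):=z(1-\theta)-(z-\theta)_+=\min\big(z(1-\theta),\,\theta(1-z)\big).$$
With $\theta=q+t$, condition (4) becomes
$$\mathsf E\,G_\theta(H_N/N)\le(1-x)q\bar q.\tag{10}$$
We check it for all $\theta\in[0,1]$. The condition is invariant under $(q,\theta)\mapsto(\bar q,1-\theta)$. Its left side is piecewise linear in $\theta$ and vanishes at $\theta=0,1$, so only the breakpoints matter.

Let $k=3$ and $p\in(0,1/2]$. Let $N$ take the values $1,2,3$ with probabilities $1-2p,\,p,\,p$, and put $1-x:=3p/2$. For $q=1/3$ and $\theta=\frac13,\frac12,\frac23$, the left side of (10) equals $\frac p3,\frac p3,\frac{2p}9$, while the right side is $\frac p3$. So $\Lambda\succeq\Sigma_x$, with $p_*(\Sigma_x)=p$ and $p_*(\Lambda)=7p/6$. Adding an empty class covers $k=4$.

Now let $k$ be large and $\delta:=1-x\in(0,1/2]$. Let $N$ take the values $2,3,5$ with probabilities $\frac7{15}\delta,\frac14\delta,\delta$, and the value $1$ otherwise. Then $p_*(\Lambda)=\frac65\delta$ and $p_*(\Sigma_x)<\delta$.

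As $k\to\infty$, the ratio of the two sides of (10) equals $F+o(1)$, uniformly in $q$ and $\theta$, where
$$F:=\tfrac7{15}D_2+\tfrac14D_3+D_5,\qquad D_n:=\sum_{i=1}^{n-1}\binom niq^{i-1}\bar q^{\,n-i-1}G_\theta(i/n).$$
To see this, cancel the factor $q\bar q$ in each hypergeometric probability. For $\theta\le1/2$ one has $D_2=\theta$, and the other terms are as follows.

| $\theta$ | $D_3$ | $D_5$ | Bound on $F$ |
|---|---|---|---|
| $1/5$ | $(2-q)/5$ | $(4\bar q^3+6q\bar q^2+4q^2\bar q+q^3)/5\le4/5$ | $149/150$ |
| $1/3$ | $(2-q)/3$ | $(2\bar q^3+6q\bar q^2+4q^2\bar q+q^3)/3\le2/3$ | $89/90$ |
| $2/5$ | $(3-q)/5$ | $(3+3q-7q^2+3q^3)/5$ | $299/300$ |
| $1/2$ | $1/2$ | $(1+q\bar q)/2\le5/8$ | $59/60$ |

In the third row, $F=\frac{281}{300}+\frac1{20}q(1-2q)(11-6q)$. The product $q(1-2q)(11-6q)$ is nonpositive for $q\ge1/2$. For $q\le1/2$ it is at most $(29/3)^3/756<6/5$, by the arithmetic–geometric mean inequality for $42q$, $18(1-2q)$ and $11-6q$.

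Thus $F\le299/300$ throughout. Hence (10) holds for large $k$, and $\kappa_k\ge6/5$. ∎

*Proof of Theorem 6.* In this proof the constants may depend on $\varepsilon$. Since $1\le R_{k,r}\le k$, we may assume that $k$ is large. Put
$$x:=\sqrt{\frac{\ln r}{kr\ln k}}.$$
Then $kx\ge1$ and $rx\le k^{-\varepsilon/2}\le1/2$. We must show that $R_{k,r}\asymp kx$.

*Step 1: the bounds.* Let $q$ range over the numbers $2^j/k$ in $[x,1/r]$. There are at least $c\ln k$ of them. For each, choose disjoint sets $J_1,\dots,J_{r-1}$ of size $qk$ uniformly at random, and put
$$\varphi_q(\rho):=\mathsf E\max_{i<r}\big(\rho(J_i)-q-\tfrac x2\big)_+,\qquad T:=\sum_q\frac{\varphi_q}{(r-1)q}.$$
Then $T$ is nondecreasing with respect to $\succeq_r$. The label $1$ lies in some $J_i$ with probability $(r-1)q$, so that $\varphi_q(v_a)\ge(r-1)q\,(a-x)_+/2$. By Lemma 7(ii), $T\ge c\,(a-x)_+\ln k$.

Next let $W:=\max_i(u_n(J_i)-q)_+$ and $b:=(\ln r)/n$. Bernstein's inequality, applied to the Bernoulli representation used in Lemma 9, gives $\mathsf P(H_n-nq>\sqrt{2nqz}+z)\le e^{-z}$ for $z>0$. A union bound then yields $(\mathsf EW^4)^{1/4}\le C(\sqrt{qb}+b)$. Also, $\varphi_q(u_n)\le\min(\mathsf EW,\,8\,\mathsf EW^4/x^3)$.

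If $b\le x$, then $b\le q$, and summing two geometric series gives
$$\sum_q\frac{\varphi_q(u_n)}q\le C\sum_q\min\Big(\sqrt{\frac bq},\frac{qb^2}{x^3}\Big)\le\frac{Cb}x.$$
If $b>x$, the same sum is at most $C\sum_q(\sqrt{b/q}+b/q)\le Cb/x$. By Lemma 7(i), $T\le C\alpha\ln r/(rx)=C\alpha\,kx\ln k$.

Every model therefore satisfies
$$\max\Big(\frac1k,\frac{cT}{kx\ln k}\Big)\le\alpha\le2x+\frac{CT}{\ln k}.$$
The ratio of these bounds is at most $Ckx$. As in (2), it follows that $R_{k,r}\le Ckx$.

*Step 2: the example.* Let $\mathcal Q$ be the set of numbers $2^{-j}/r$, $j\ge0$, that exceed $4x$. Then $|\mathcal Q|\le\log_2k$. Let $Y$ be uniform. Independently choose a *mode*, with an associated parameter $\lambda$:

- mode $q\in\mathcal Q$ has probability $rq/4$ and $\lambda=\min\big(\frac14,\frac{q\ln r}{8kx^2}\big)$;
- mode $0$ has probability $rx$ and $\lambda=1/(8kx)$;
- with the remaining probability, $\lambda=1$.

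One observes the mode and a list that contains $Y$ and, independently with probability $\lambda$, each other label. Call this model $M$. Given the mode, its accuracy is $(1-(1-\lambda)^k)/(k\lambda)\le1/(k\lambda)$. So
$$\alpha(M)\le\frac4k+|\mathcal Q|\,\frac{2rx^2}{\ln r}+8rx^2\le\frac Ck.$$
It remains to prove that $M\succeq_r\Sigma_{x'}$ for $x':=c_1x$, where $c_1>0$ is a small constant.

An optimal rule for an $r$-action problem in $\Sigma_{x'}$ partitions the outputs into at most $r$ sets. Refine these into at most $3r$ nonempty cells $J_i$ with $q_i:=|J_i|/k\le1/r$. It suffices to produce, from the observation in $M$, a random index $I$ such that
$$\mathsf P(I=i\mid Y=y)=x'\,\mathbf 1\{y\in J_i\}+(1-x')q_i,$$
since this is the conditional law of the cell observed in $\Sigma_{x'}$. It is even enough to find a rule that may abstain and that satisfies
$$\mathsf P(I=i\mid Y=y)=x'\,\mathbf 1\{y\in J_i\}+\beta_i,\qquad0\le\beta_i\le q_i/2.\tag{11}$$
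Indeed, the probability of abstaining then does not depend on $y$, and it can be distributed so as to raise each $\beta_i$ to $(1-x')q_i$.

*Step 3: a test for each cell.* Assign $J_i$ to mode $0$ if $q_i\le4x$. Otherwise assign it to the mode $q$ with $q/2<q_i\le q$. Condition on the assigned mode, and let $\pi$ be its probability. Let $H$ be the number of listed labels in $J_i$, and put $\nu:=\lambda|J_i|$.

We construct a randomized test based on $H$ that fires with probability $b_i$ if $Y\notin J_i$ and with probability $b_i+d_i$ if $Y\in J_i$, where
$$b_i\le\frac1{12r},\qquad\frac{b_i}{d_i}\le\frac{q_i}x,\qquad\pi d_i\ge cx.\tag{12}$$

In mode $0$ we have $\nu=q_i/(8x)\le1/2$. Let the test fire with probability $1/(6r)$ when $H\ge1$. Then $b_i\le\nu/(6r)$ and $b_i+d_i=1/(6r)$, which gives (12).

In mode $q$, put $\eta:=x/q_i<1/4$. Then $\nu\ge1$ and $\eta^2\nu\le\frac14\ln r$. If $Y\notin J_i$, then $H$ is binomial with parameters $|J_i|$ and $\lambda\le1/4$. For such a variable, Slud's inequality [12] states that
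$$\mathsf P(H\ge j)\ge\mathsf P\Big(\xi\ge\frac{j-\nu}{\sqrt{\nu(1-\lambda)}}\Big)\qquad\text{for integers }j\in[\nu,|J_i|].$$
Take $j:=\lceil(1+\eta)\nu\rceil$. The square of the Gaussian threshold is at most $\frac83(\eta^2\nu+1)\le\ln r+3$. Hence $\mathsf P(H\ge j)\ge c_0/r$ for an absolute constant $c_0\in(0,1/12]$.

Let the test fire only when $H\ge j$, randomized so that $b_i=c_0/r$. The likelihood ratio of $H$ for $Y\in J_i$ against $Y\notin J_i$ is $H/\nu$. Therefore $d_i\ge\eta b_i$ and $\pi d_i\ge c_0x/4$, which again gives (12).

*Step 4: combining the tests.* Condition on one mode, and let the indices range over the cells assigned to it. Randomize their tests independently, so that the tests are independent given $Y$. Put
$$B:=\sum_ib_i\le\tfrac14,\qquad Q:=\prod_i(1-b_i)\ge\tfrac34,\qquad o_i:=\frac{b_i}{1-b_i}.$$
Let $O_i$ be the indicator that test $i$ fires and no other test does. Put $\delta(y):=d_i/(1-b_i)$ for $y\in J_i$, and $\delta(y):=0$ outside these cells. By independence,
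$$\mathsf E(O_i\mid Y=y)=Q\Big[o_i\big(1-\delta(y)\big)+\frac{d_i}{(1-b_i)^2}\mathbf 1\{y\in J_i\}\Big].$$
So the variable $Z:=\sum_i(1-b_i)O_i\in[0,1]$ has conditional mean $Q[B+(1-B)\delta(y)]$.

Given the test results, output $i$ with probability $\frac12\big(O_i+\frac{o_i}{1-B}Z\big)$. These probabilities sum to at most $1$, because $\sum_io_i\le1/3$. The terms containing $\delta(y)$ cancel. Thus, given the mode and $Y=y$, the index $i$ is output with probability
$$\frac Q2\Big[\frac{d_i}{(1-b_i)^2}\mathbf 1\{y\in J_i\}+\frac{o_i}{1-B}\Big].$$

Now multiply by the probability $\pi$ of the mode. By (12), the coefficient of the indicator is at least $cx$, and the ratio of the constant term to that coefficient is at most $4q_i/(3x)$. Take $c_1\le\min(c,1/3)$, and discard each output $i$ with the probability that reduces its coefficient to $x'$. This yields (11).

Hence $M\succeq_r\Sigma_{x'}$, and $R_{k,r}\ge x'/\alpha(M)\ge ckx$. ∎

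We end with some pointers to related work. The relation $\succeq$ is an inclusion of zonoids, studied in another setting by Koshevoy and Mosler [8]. Splitting the labels into two groups in many ways, as in $A$ and $T_x$, is the idea behind output coding [6]. Sason and Verdú [10] bound $p_*$ using the Arimoto–Rényi entropy, which is a function of $\int\|\rho\|_\beta\,d\mu$, and their bounds become tight as $\beta\to\infty$. That integral lies between $\alpha$ and $k^{1/\beta}\alpha$. By Theorem 2, it therefore fails to respect $\succeq$ for each fixed $\beta>2$ and all large $k$.

## References

1. N. Bertschinger and J. Rauh, The Blackwell relation defines no lattice, arXiv:1401.3146.
2. A. Bikelis, Estimates of the remainder term in the central limit theorem, *Litovsk. Mat. Sb.* 6 (1966), 323–346.
3. D. Blackwell, Equivalent comparisons of experiments, *Ann. Math. Statist.* 24 (1953), 265–272.
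4. T. M. Cover and P. E. Hart, Nearest neighbor pattern classification, *IEEE Trans. Inform. Theory* 13 (1967), 21–27.
5. P. A. Devijver, On a new class of bounds on Bayes risk in multihypothesis pattern recognition, *IEEE Trans. Comput.* C-23 (1974), 70–80.
6. T. G. Dietterich and G. Bakiri, Solving multiclass learning problems via error-correcting output codes, *J. Artificial Intelligence Res.* 2 (1995), 263–286.
7. M. Feder and N. Merhav, Relations between entropy and error probability, *IEEE Trans. Inform. Theory* 40 (1994), 259–266.
8. G. Koshevoy and K. Mosler, The Lorenz zonoid of a multivariate distribution, *J. Amer. Statist. Assoc.* 91 (1996), 873–882.
9. I. Pinelis, Exact upper and lower bounds on the misclassification probability, arXiv:1712.00812.
10. I. Sason and S. Verdú, Arimoto–Rényi conditional entropy and Bayesian $M$-ary hypothesis testing, arXiv:1701.01974.
11. S. Y. Sekeh, B. Oselio and A. O. Hero, Learning to bound the multi-class Bayes error, arXiv:1811.06419.
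12. E. V. Slud, Distribution inequalities for the binomial law, *Ann. Probab.* 5 (1977), 404–412.
13. V. A. Vatutin and V. G. Mikhailov, Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles, *Theory Probab. Appl.* 27 (1982), 734–743.
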